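# The Price of a Sparsity-Promoting Norm in Multiple Relay Selection by Semidefinite Relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper studies how well K out of N amplify-and-forward relays, with independent channels and individual power constraints, can be selected by adding a norm constraint to a semidefinite relaxation and reading off the support of the solution. Blanco and Nájar used the l₁-norm squared for this purpose. We consider every convex, positively homogeneous penalty that is invariant to relay labels and phases and does not depend on the signal covariance. If such a penalty can produce supports of size at most k < K for a dense set of channels, its worst-case signal-to-noise ratio (SNR) loss at size K is at least K/k, however its parameter is tuned. This bound is approached in networks with N ≥ 2K+k−1 relays, equal gain limits and dominant destination noise. An explicit semidefinite program loses at most K²/(k(K−k+1)) in every network. The best worst-case loss in this class is therefore exactly K for k = 1, and asymptotically K/k when K/k is large. For the l₁-norm squared itself, we give an open set of networks in which every solution activates either one relay or all of them. In these networks the binary search for 1 < K < N relays never ends.

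**Index Terms**—Multiple relay selection, distributed beamforming, sparsity-promoting norms, semidefinite relaxation, approximation ratio, lower bounds.

## I. INTRODUCTION

In distributed beamforming, the relays of a two-hop network adjust their complex weights so that their signals add in phase at the destination. When only second-order channel statistics are known, the weights can be designed by semidefinite relaxation [2], [3]. Since each active relay adds signaling and synchronization costs, one often wants only K of the N candidates to take part.

Several selection methods have been proposed. Jing and Jafarkhani [4] rank the relays by ordering functions and run the selected ones at full power. Hong et al. [5] optimize the subset and the weights jointly. They prove NP-hardness for general covariance matrices, note that the diagonal case is easy, and analyze a relaxation followed by rounding. For the single-hop problem, their data-independent ratio is 8N ln(5K).

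Blanco and Nájar [1] avoid rounding. Following the antenna selection method of [6], whose lifted penalty goes back to sparse principal component analysis [7], they bound the l₁-norm squared of the beamformer by a parameter γ. They then search over γ until the solution of the relaxation has K active relays. Their simulations are close to exhaustive search, but they give no approximation guarantee.

This paper asks how much that scheme can be improved by choosing a better norm. The answer is governed by the smallest support size that the norm can deliver. For the independent-channel model of [1], we prove three results.

1. A symmetric penalty that ignores the signal covariance, and that can be tuned down to k relays for a dense set of channels, has worst-case approximation ratio at least K/k at size K > k. The hard networks have N ≥ 2K+k−1, equal gain limits and little forwarded noise. No assumption is made on the cost of evaluating the penalty.
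2. An explicit semidefinite program (SDP) can always be tuned down to k relays, and has ratio at most K²/(k(K−k+1)) for all K ≥ k. If k is matched to K, a single SDP gives a ratio below 4 for almost every channel, with no search and no rounding.
3. On an open set of networks, the relaxation of [1] has no solution with between 2 and N−1 active relays. Its ratio there can be arbitrarily close to K².

The closest earlier results come from sparse estimation. Obozinski and Bach [8] and El Halabi et al. [9] showed that requiring homogeneity can erase the structure of a combinatorial penalty. The works [10], [11] bound from below the number of measurements needed by combinations of norms to recover sparse low-rank matrices, and [12] improves on such combinations with norms that depend on the sparsity level. Those results concern convex envelopes and sample complexity. Ours concerns the quality of every support along the whole solution path, for a whole class of penalties.

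Our lower bounds are limits of a method and say nothing about the computational complexity of relay selection. They do not cover penalties reweighted from the signal covariance, or procedures that round a dense solution.

Section II presents the model and the class of penalties. Section III gives the lower bound and the relaxation that approaches it. Section IV treats the l₁-norm squared, and Section V concludes. The theorems are proved in the appendices.

*Notation:* Diag(X) is the diagonal part of X, ‖X‖ is its spectral norm, and ‖X‖₁ = Σ|X_il|. The ith unit vector is u_i, and E_i = u_i u_iᵀ. For a set S, 1_S is its indicator vector, I_S = diag(1_S) and J_S = 1_S 1_Sᵀ. Relay i is *active* in X ⪰ 0 if X_ii > 0. The active relays form the *support* of X, and X is *k-sparse* if there are at most k of them.

## II. SYSTEM MODEL AND PROBLEM FORMULATION

### A. Relay selection with individual power constraints

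We use the model of [1]. Relay i has backward channel h_i, forward channel g_i, power budget P_i and weight w_i. All channels are independent. The source power is P_s, and the noise variances at the relays and the destination are σ_r² and σ_d² > 0. The SNR is

$$\mathrm{SNR}(w)=\frac{w^HAw}{w^HBw+\sigma_d^2},\qquad A=\mathrm{diag}(\lambda)+vv^H. \tag{1}$$

Here v_i = √P_s E{h_i}E{g_i}, A_ii = P_s E{|h_i|²}E{|g_i|²}, and B is diagonal with B_ii = σ_r² E{|g_i|²}. The power constraints are |w_i|² ≤ q_i, with gain limits q_i = P_i/(P_s E{|h_i|²}+σ_r²) > 0. We call the pair (λ,v) ∈ ℝ₊ᴺ × ℂᴺ, or its matrix A, the *channel*.

Let f(S) be the largest SNR of a feasible w supported in S. The optimal value with K relays is

$$\mathrm{OPT}_K=\max_{|S|\le K} f(S).$$

For X ⪰ 0, write SNR(X) = Tr{AX}/(Tr{BX}+σ_d²). If X_ii ≤ q_i for all i, then, as in [1], the weights

$$w_i=\sqrt{X_{ii}}\;e^{j\angle v_i} \tag{2}$$

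are feasible and have the same support as X. They satisfy SNR(w) ≥ SNR(X), because v^H X v ≤ (Σ|v_i|√X_ii)².

### B. Selection with a general penalty

A *penalty* is a lower semicontinuous, convex, positively homogeneous function Ω from the positive semidefinite matrices to [0,∞] that vanishes only at 0. Every matrix norm is a penalty, and infinite values allow additional conic constraints. A penalty may depend on N, K, B, q and σ_d², but not on A. The associated relaxation is

$$\max_{X\succeq0}\ \mathrm{SNR}(X)\quad\text{s.t.}\quad X_{ii}\le q_i\ \ \forall i,\qquad \Omega(X)\le\gamma. \tag{3}$$

The method of [1] is the case Ω(X) = ‖X‖₁.

We evaluate a penalty under the most favorable conditions. The parameter γ is chosen ideally, ties among optimal solutions are broken ideally, and the weights are re-optimized on the selected subset. The *approximation ratio* is thus

$$\rho_K(\Omega,A)=\frac{\mathrm{OPT}_K}{\max f(S)}, \tag{4}$$

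where the maximum runs over the supports S of all K-sparse optimal solutions of (3), for all γ > 0. The ratio is infinite if there is no such solution. We assume A ≠ 0, so optimal solutions are nonzero.

A network is *balanced* if the q_i are all equal and the B_ii are all equal. After rescaling,

$$q_i=1,\qquad B=bI,\qquad \sigma_d^2=1. \tag{5}$$

The number b is the noise forwarded by one relay at full power, relative to the destination noise. It tends to zero with the relay budgets. Every channel occurs in such a network: take P_s = 1, g_i = 1, σ_r² = b and P_i = A_ii + b, and let h_i have mean v_i and variance λ_i.

*Definition 1:* Consider a balanced network with N and b fixed.

- Ω *reaches k* if, for a dense set of channels, (3) has a k-sparse optimal solution for some γ > 0.
- Ω is *unbiased at size k* if there is c ∈ (0,∞) such that Ω(X) ≥ c Tr{X} for every k-sparse X, with equality at X = I_T for every set T of k relays.

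The first property is necessary for a search over γ to find k relays almost surely under a channel distribution of full support.

The second property follows from the first whenever Ω is invariant under relabeling the relays and rotating their phases. Indeed, let T be a set of k relays containing the support of X. Averaging X over the sign changes and permutations of T gives (Tr{X}/k)I_T, so convexity gives the inequality with c = Ω(I_T)/k. This constant is finite because Ω reaches k. For k = 1 no symmetry is needed, since the property only says that the Ω(E_i) are finite and equal.

The norm ‖·‖₁ is symmetric, and it reaches 1. To see this, suppose A_11 is the unique largest diagonal entry, and let t = SNR(γE_1). For small γ, the (1,1) entry of A − tbI is positive and has the largest modulus. Hence Tr{(A − tbI)X} ≤ γ(A_11 − tb) = t for every feasible X, so γE_1 is optimal.

We will use the following optimality condition repeatedly.

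*Lemma 1:* Let t be the optimal value of (3) and Q = A − tB. The optimal solutions of (3) are exactly the feasible maximizers of Tr{QX}, and the maximum is tσ_d². Moreover, let X be optimal, and let Y ⪰ 0 satisfy Ω(Y) ≤ γ and Y_ii ≤ q_i at every i with X_ii = q_i. Then Tr{QY} ≤ Tr{QX}.

*Proof:* The inequality SNR(X) ≤ t is equivalent to Tr{QX} ≤ tσ_d², with the same equality cases. The last claim holds because (1−η)X + ηY is feasible for small η > 0. ∎

## III. THE LIMITS OF NORM-BASED SELECTION

### A. A lower bound for general penalties

Split the relays into a set L of size K and its complement R. For α > 0, consider the channel

$$A_\alpha=I_R+\frac{\alpha}{k}\,J_L. \tag{6}$$

The relays in R have zero-mean channels, so their powers add. Those in L have deterministic channels, so their amplitudes add. In a balanced network,

$$f(S)\le\frac{K}{bK+1}\quad(S\subseteq R,\ |S|\le K),\qquad f(L)\ge\frac{\alpha K^2/k}{bK+1}. \tag{7}$$

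*Theorem 1:* Let 1 ≤ k < K and N ≥ 2K+k−1, and consider a balanced network with 0 ≤ b < k/K². Let Ω be a penalty that reaches k and is unbiased at size k. For every α with 0 < α < 1 − bK²/k,

$$\rho_K(\Omega,A_\alpha)\ \ge\ \alpha\,\frac{K}{k}. \tag{8}$$

If k = 1, then ρ_K(Ω,A) ≥ αK on a nonempty open set of channels.

*Proof:* See Appendix A.

The mechanism is as follows. A penalty that lets a large coherent group gain more than a factor k per unit of cost will prefer that group to every k-sparse solution, so it cannot reach k. A penalty that prevents this undervalues K coherent relays by a factor K/k, and spends its budget on R.

For the l₁-norm squared, this loss comes from the semidefinite relaxation. Take b = 0 and γ = K². The unrelaxed problem maximizes the convex function w^H A w over {|w_i| ≤ 1, Σ|w_i| ≤ K}. The extreme points of this set have K nonzero entries, so that problem has an optimal solution that selects a best subset. Theorem 1 nevertheless applies to its relaxation at b = 0.

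### B. A relaxation that approaches the bound

For an integer k ≥ 1, define

$$\Omega_k(X)=\begin{cases}\sum_i X_{ii}/q_i & \text{if } X\preceq k\,\mathrm{Diag}(X),\\ \infty&\text{otherwise.}\end{cases} \tag{9}$$

The cone in (9) is the spartrahedron of Cifuentes and Li [13]. It contains ww^H whenever w has at most k nonzero entries, but it also contains dense matrices. We show that for the channels (1), optimal solutions are sparse even when the power constraints are active.

*Theorem 2:* Consider any network of Section II-A, balanced or not, and let 1 ≤ k ≤ K ≤ N. With Ω = Ω_k and γ = K−k+1, problem (3) has a K-sparse optimal solution, and its optimal value is at least

$$\frac{k(K-k+1)}{K^2}\,\mathrm{OPT}_K. \tag{10}$$

For fixed B, q and σ_d², and for almost every channel, all optimal solutions are K-sparse.

*Proof:* See Appendix B.

Taking K = k shows that Ω_k reaches k. In a balanced network it is also unbiased at size k, so it belongs to the class covered by Theorem 1.

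### C. Choice of the parameter k

Consider the rules that assign a penalty to each (N, B, q, σ_d²) and whose penalties, in balanced networks, reach k and are unbiased at size k. Let ρ*(k,K) be the infimum over these rules of the worst-case ratio (4), taken over all networks and channels.

*Corollary 1:* For 1 ≤ k < K,

$$\frac Kk\ \le\ \rho^*(k,K)\ \le\ \frac Kk\cdot\frac{K}{K-k+1}. \tag{11}$$

In particular, ρ*(1,K) = K.

*Proof:* For the lower bound, let b → 0 and α → 1 in Theorem 1. For the upper bound, combine Theorem 2 with (2). ∎

The two bounds differ by a factor of at most 2 when K ≥ 2k−2, and their quotient tends to 1 as K/k grows. Table I evaluates them for K = 12.

| k | 1 | 2 | 3 | 6 |
|---|---|---|---|---|
| Lower bound | 12 | 6 | 4 | 2 |
| Guarantee of Ω_k | 12 | 6.55 | 4.80 | 3.43 |

TABLE I: The bounds (11) for K = 12.

For k = 1, the cone in (9) forces X to be diagonal. So among the penalties in this class that can be tuned down to a single relay, a worst-case optimal one ignores coherent combining altogether.

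When K is known in advance, there is no need to reach small sizes. The Charnes–Cooper transformation [14], applied as in [1], turns the problem of Theorem 2 into the SDP

$$\begin{aligned}\max_{Y,\;z\ge0}\quad&\mathrm{Tr}\{AY\}\\ \text{s.t.}\quad&Y_{ii}\le zq_i\ \ \forall i,\qquad \textstyle\sum_iY_{ii}/q_i\le z(K-k+1),\\ &0\preceq Y\preceq k\,\mathrm{Diag}(Y),\qquad \mathrm{Tr}\{BY\}+\sigma_d^2z=1.\end{aligned} \tag{12}$$

The value z = 0 is infeasible, and X = Y/z.

*Corollary 2:* Let k = ⌈K/2⌉. For almost every channel, applying (2) to any optimal solution of (12) gives a feasible beamformer with at most K active relays and SNR greater than OPT_K/4.

*Proof:* For this k we have k(K−k+1) > K²/4. Apply Theorem 2. ∎

## IV. AN EXAMPLE FOR THE l₁-NORM SQUARED

Theorem 1 shows that the worst-case ratio of ‖·‖₁ is at least K. This norm in fact has a further defect: all the coherent relays can enter the solution at once.

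Let N ≥ 3, σ_d² = 1, L = {2,…,N} and A⁰ = (1+ε)E_1 + J_L. Choose

$$0<\varepsilon\le\frac14,\qquad 0<b\le\frac{\varepsilon}{8N^2},\qquad 0<\delta<\frac{b}{8N},$$

and consider the networks that satisfy, for all i and l,

$$|A_{il}-A^0_{il}|<\delta,\qquad |q_i-1|<\delta,\qquad b/2<B_{ii}<2b. \tag{13}$$

These conditions define an open set of network parameters. The set contains a network with equal power budgets: take P_s = 1, σ_r² = b and P_i = 1+b, let h_1 have zero mean and unit variance, set g_1 = √(1+ε), and set h_i = g_i = 1 on L.

*Theorem 3:* In every network satisfying (13), and for every γ > 0, every optimal solution of (3) with Ω = ‖·‖₁ has support {1} or {1,…,N}. For 2 ≤ K ≤ N−1,

$$\rho_K(\|\cdot\|_1,A)\ \ge\ \frac{K^2}{1+2\varepsilon}. \tag{14}$$

*Proof:* See Appendix C.

Algorithm 1 of [1] stops only when exactly K relays are active. In exact arithmetic, it therefore never stops on these networks for 2 ≤ K ≤ N−1.

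The ratio K² is the most that is ever lost by using only the best single relay. Indeed, for a feasible w supported on a set S of K relays,

$$w^HAw\le K\sum_{i\in S}A_{ii}|w_i|^2\le K\,\mathrm{OPT}_1\sum_{i\in S}\big(B_{ii}|w_i|^2+\sigma_d^2\big)\le K^2\,\mathrm{OPT}_1\,(w^HBw+\sigma_d^2).$$

These are worst-case statements, and they do not conflict with the simulation results of [1].

## V. CONCLUSIONS

We have bounded what a change of norm can achieve in relay selection by semidefinite relaxation over independent channels. Among penalties that ignore the signal covariance, reach k and are unbiased at that size, the best worst-case ratio at size K lies between K/k and K²/(k(K−k+1)). For k = 1 it equals K, whereas the l₁-norm squared can lose nearly K² and skip every intermediate support size. Matching the penalty to K gives a single SDP with ratio below 4 for almost every channel. The exact value of ρ*(k,K) for 1 < k < K remains open, as does whether (8) extends to an open set of channels when k ≥ 2.

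## APPENDIX A
## PROOF OF THEOREM 1

Rescale Ω so that c = 1 in Definition 1. We first show that reaching k forces lower bounds on Ω at all matrices, including dense ones.

*Lemma 2:* Let A′ be a channel whose k×k principal submatrices have spectral norm at most 1, and which has more than k diagonal entries equal to 1. Then Tr{A′Y} ≤ Ω(Y) for every Y ⪰ 0.

*Proof:* We run the following argument first for A′ = I and then for general A′.

Suppose the claim fails. By homogeneity there is Y with Ω(Y) = 1 and Tr{A′Y} > 1. Let U = {i : A′_ii = 1}. The matrix I_U/|U| is the average of the matrices I_T/k over the k-subsets T of U, so its penalty is at most 1. Since |U| > k, for small η > 0 the matrix Z = ηY + (1−η)I_U/|U| satisfies

$$\Omega(Z)\le1,\qquad Z_{ii}\le 1/k\ \ \forall i,\qquad \tau:=\mathrm{Tr}\{A'Z\}>1.$$

We also have Tr{Z} ≤ τ. For A′ = I this is an equality. For general A′, the case already proved gives Tr{Z} ≤ Ω(Z) ≤ 1.

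Let A be any channel with ‖A − A′‖ ≤ δ. Let X ≠ 0 be k-sparse and feasible in (3) for some γ, and put p = Tr{X}. Then p ≤ k and p ≤ Ω(X) ≤ γ, so pZ is feasible for the same γ. Moreover,

$$\mathrm{SNR}(X)\le\frac{(1+\delta)p}{bp+1},\qquad \mathrm{SNR}(pZ)\ge\frac{(1-\delta)p\tau}{bp\tau+1}.$$

The function τ(bp+1)/(bpτ+1) is nonincreasing in p. The quotient of the second bound by the first is therefore at least

$$\frac{1-\delta}{1+\delta}\cdot\frac{\tau(bk+1)}{bk\tau+1}.$$

This exceeds 1 for a small δ > 0 that depends on neither X nor γ. Hence no channel in a neighborhood of A′ has a k-sparse optimal solution for any γ. This contradicts the assumption that Ω reaches k. ∎

**Proof of (8).** Let X be a K-sparse optimal solution for the channel A_α. Let t be its value, and put Q = A_α − tbI and

$$\omega=\Omega(X),\qquad m=\sum_{i\in R}X_{ii},\qquad \ell=\sum_{i\in L}X_{ii},\qquad s=\frac1k\,1_L^TX1_L.$$

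We claim that ℓ = 0. Suppose that ℓ > 0.

Since |R| ≥ K+k−1 > k, Lemma 2 applies both to I and to I_R + J_L/k. It gives

$$\omega\ge m+\max(\ell,s).$$

Also t ≤ ‖A_α‖ Tr{X} ≤ K²/k, so 1 − tb > α.

At most K−1 relays of R are active, so R contains a set T of k inactive relays. The matrix Y = (ω/k)I_T has Ω(Y) = ω ≤ γ and satisfies the conditions of Lemma 1. However,

$$\mathrm{Tr}\{QY\}=(1-tb)\omega\ \ge\ (1-tb)m+(1-tb)\max(\ell,s)\ >\ (1-tb)m+\alpha s\ \ge\ \mathrm{Tr}\{QX\}.$$

This contradicts Lemma 1. Every K-sparse optimal solution is thus supported in R, and (7) gives (8).

**The open set for k = 1.** Choose α < α′ < β < 1 − bK². The channel A_α′ has λ = 1_R and v = √α′ 1_L. Every channel close enough to it satisfies

$$|v_i|^2\le\beta\ \ \forall i,\qquad A_{ii}\le\beta\ \ (i\in L),\qquad A_{ii}-bK\|A\|>\beta\ \ (i\in R).$$

Let X be a K-sparse optimal solution for such a channel. Define t, Q, ω, m and ℓ as before, and suppose that ℓ > 0.

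The matrix A′ = I + (vv^H − Diag(vv^H))/β is a channel with unit diagonal. Applying Lemma 2 to A′ and to I gives

$$\mathrm{Tr}\{(A-\mathrm{Diag}(A))X\}\le\beta(\omega-m-\ell),\qquad \omega-m\ge\ell>0.$$

Since Q_ii ≤ β on L, it follows that

$$\mathrm{Tr}\{QX\}\le\sum_{i\in R}Q_{ii}X_{ii}+\beta(\omega-m).$$

Choose an inactive relay j ∈ R and put Y = Σ_{i∈R} X_ii E_i + (ω−m)E_j. By subadditivity Ω(Y) ≤ ω, so Y satisfies the conditions of Lemma 1. Since t ≤ K‖A‖, we have Q_jj > β. Hence Tr{QY} > Tr{QX}, a contradiction.

All K-sparse optimal solutions are again supported in R. Each f(S) is continuous in the channel, and (7) gives a ratio of at least α′K at A_α′. The ratio is therefore at least αK in a neighborhood of A_α′. ∎

## APPENDIX B
## PROOF OF THEOREM 2

**The optimal value.** Let w attain OPT_K, and put W = ww^H. By the Cauchy–Schwarz inequality, W ⪯ K Diag(W). Choose a ∈ [0,1] with aK + 1 − a = k, and set

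$$X_0=aW+(1-a)\,\mathrm{Diag}(W).$$

Then X₀ has the same diagonal as W, and

$$\frac kK\,W\ \preceq\ X_0\ \preceq\ k\,\mathrm{Diag}(X_0).$$

In particular Ω_k(X₀) ≤ K. Since γ = K−k+1 ≤ K, the matrix (γ/K)X₀ is feasible. Its signal power is at least (γk/K²) w^H A w, and its noise power is at most that of w. This proves (10).

**Reduction to a linear objective.** Substitute DXD^H for X, where D = diag(√q_i e^{j∠v_i}). This preserves supports and the cone in (9), so we may assume that q_i = 1 and v_i ≥ 0.

Let t be the optimal value and e_i = λ_i − tB_ii. By Lemma 1, the optimal solutions of (3) are those of

$$\max\ \sum_i e_iX_{ii}+v^TXv\quad\text{s.t.}\quad X\in\mathcal C,\quad X_{ii}\le1\ \ \forall i,\quad \mathrm{Tr}\{X\}\le\gamma, \tag{15}$$

where 𝒞 = {X : 0 ⪯ X ⪯ k Diag(X)}.

Call (e,v) *generic* if the following conditions hold.

1. The v_i are positive and distinct.
2. No three of the points (v_i², e_i) are collinear.
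3. The largest eigenvalues of the k×k principal submatrices of diag(e) + vvᵀ are pairwise distinct.

Almost every (e,v) is generic. This is clear for the first two conditions. For the third, take two k-sets S ≠ S′ and a relay i ∈ S∖S′. When v > 0, the leading eigenvector of the submatrix on S is positive, so its eigenvalue increases strictly with e_i. The eigenvalue for S′ does not depend on e_i. With the other coordinates fixed, equality thus holds for at most one value of e_i.

*Lemma 3:* If (e,v) is generic, every optimal solution X of (15) has at most k relays with 0 < X_ii < 1.

*Proof:* Assume X ≠ 0. The point 0 ∈ 𝒞 satisfies the scalar constraints of (15) strictly. Hence there are Lagrange multipliers μ ≥ 0 and ν_i ≥ 0, with ν_i = 0 whenever X_ii < 1, such that the numbers d_i = μ + ν_i − e_i satisfy

$$\sum_i d_iY_{ii}\ \ge\ v^TYv\quad\forall\,Y\in\mathcal C,\qquad\text{with equality at }Y=X. \tag{16}$$

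Taking Y = E_i gives d_i ≥ v_i² > 0. Put r_i = v_i²/d_i.

For a k-set S, take Y = yyᵀ with y_i = v_i/d_i on S and y_i = 0 elsewhere. Then (16) reads Σ_S r_i ≥ (Σ_S r_i)². The sum κ of the k largest r_i is therefore at most 1.

Let θ > 0 be the kth largest r_i, and put r̄_i = max(r_i, θ). Then

$$k\theta+\sum_i(\bar r_i-\theta)=\kappa.$$

We split v at this threshold, in the manner of the k-support norm [15]. Write X as the Gram matrix of vectors x_i, and let z_i = v_i x_i/r̄_i. Since X ∈ 𝒞, we have ‖Σz_i‖² ≤ kΣ‖z_i‖². Also,

$$\sum_iv_ix_i=k\theta\Big(\frac1k\sum_iz_i\Big)+\sum_i(\bar r_i-\theta)z_i.$$

The coefficients kθ and r̄_i − θ are nonnegative and sum to κ. Convexity of the squared norm gives

$$v^TXv\le\kappa\Big[\frac\theta k\Big\|\sum_iz_i\Big\|^2+\sum_i(\bar r_i-\theta)\|z_i\|^2\Big]\le\kappa\sum_i\frac{v_i^2}{\bar r_i}X_{ii}\le\sum_i d_iX_{ii}.$$

By (16), equality holds throughout. Hence κ = 1, and r_i ≥ θ for every active relay.

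Let U = {i : 0 < X_ii < 1}. On U we have d_i = μ − e_i. At most k−1 relays in the network have r_i > θ. The relays of U with r_i = θ satisfy e_i = μ − v_i²/θ, so by condition 2 there are at most two of them.

Suppose that |U| ≥ k+1. Then U consists of a set S₀ of k−1 relays with r_i > θ and two relays i₁, i₂ with r_i = θ. For both S = S₀∪{i₁} and S = S₀∪{i₂},

$$\sum_{i\in S}\frac{v_i^2}{\mu-e_i}=\kappa=1.$$

The positive vector with entries v_i/(μ−e_i), i ∈ S, is then an eigenvector of the submatrix of diag(e) + vvᵀ on S, with eigenvalue μ. By the Perron–Frobenius theorem, applied after adding a multiple of the identity, μ is the largest eigenvalue of both submatrices. This contradicts condition 3. ∎

**Counting the active relays.** Suppose (e,v) is generic, and recall that γ is an integer. If U is empty, at most γ ≤ K relays are active. Otherwise at most γ−1 relays have X_ii = 1, so at most γ−1+k = K relays are active.

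For arbitrary (e,v), take generic pairs that converge to it. The feasible set of (15) is fixed and compact, so a subsequence of their optimal solutions converges to an optimal solution for (e,v). A limit of K-sparse matrices is K-sparse. This proves the existence claim.

Finally, let h(e,v) be the optimal value of (15), which is locally Lipschitz in (e,v). By Lemma 1, t = h(e,v)/σ_d², so

$$\lambda_i=e_i+B_{ii}\,h(e,v)/\sigma_d^2.$$

The normalized channels that lead to a nongeneric (e,v) therefore lie in the image of a null set under a locally Lipschitz map between spaces of equal dimension. That image is null, which proves the last claim. ∎

## APPENDIX C
## PROOF OF THEOREM 3

Let X be optimal, with value t and Q = A − tB. Let X_L be X with its first row and column set to zero. From (13),

$$t\le(1+\varepsilon+\delta)(1+\delta)N^2\le2N^2,\qquad tB_{ii}\le\varepsilon/2,\qquad \delta<\varepsilon/1000.$$

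If X_L = 0, the support is {1}. Assume from now on that X_L ≠ 0, and put χ = 2Σ_{l∈L}|X_1l|.

*Step 1: if χ = 0, then X_11 = q_1.* Suppose instead that X_11 < q_1. The matrix Y = (X_11 + ‖X_L‖₁)E_1 has ‖Y‖₁ = ‖X‖₁ and satisfies the conditions of Lemma 1. We have Tr{QX_L} ≤ (1+δ)‖X_L‖₁, whereas Q_11 ≥ 1 + ε/2 − δ > 1 + δ. So Tr{QY} > Tr{QX}, a contradiction.

In particular relay 1 is active, since X_11 = 0 would force χ = 0. It remains to show that every relay of L is active. Suppose that j ∈ L is inactive.

*Step 2: χ = 0.* The matrix Y = X_11E_1 + X_L + χE_j is positive semidefinite and has ‖Y‖₁ = ‖X‖₁. Its diagonal differs from that of X only at j. Moreover,

$$\mathrm{Tr}\{QY\}-\mathrm{Tr}\{QX\}\ge(Q_{jj}-\delta)\chi\ge(1-2\delta-\varepsilon/2)\chi.$$

Lemma 1 forces χ = 0, and Step 1 then gives X_11 = q_1. Thus q_1E_1 is feasible, and

$$t\ge \frac{A_{11}q_1}{B_{11}q_1+1}\ge\frac12.$$

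*Step 3: moving amplitude to relay j improves the objective.* Choose i ∈ L with the largest X_ii. For small η > 0, put

$$M=I+\eta(u_j-u_i)u_i^T,\qquad X(\eta)=MXM^T.$$

The matrix M is nonnegative with unit column sums, so ‖X(η)‖₁ ≤ ‖X‖₁. The only diagonal entries that change are those at i and j, which become (1−η)²X_ii and η²X_ii. Hence X(η) is feasible.

Since X_1i = X_ji = 0,

$$\frac{d}{d\eta}\mathrm{Tr}\{QX(\eta)\}\Big|_{\eta=0}=2tB_{ii}X_{ii}+2\,\mathrm{Re}\sum_{l\in L\setminus\{j\}}(A_{jl}-A_{il})X_{li}.$$

For l ∈ L we have |A_jl − A_il| < 2δ and |X_li| ≤ X_ii. The derivative is therefore at least 2(b/4 − 2δN)X_ii, which is positive. This contradicts Lemma 1, so all N relays are active.

For 2 ≤ K ≤ N−1, the only support available in (4) is thus {1}, and f({1}) ≤ (1+ε+δ)(1+δ). Giving the weight √(1−δ) to K relays of L shows that OPT_K ≥ (1−δ)²K²/(1+2bK). Since δ < ε/1000, 2bK ≤ ε/12 and ε ≤ 1/4,

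$$\rho_K(\|\cdot\|_1,A)\ge\frac{(1-\delta)^2K^2}{(1+\varepsilon+\delta)(1+\delta)(1+2bK)}\ge\frac{K^2}{1+2\varepsilon}.\qquad\blacksquare$$
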